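# SIDE INFORMATION AND LOCAL STABILITY IN ADAPTIVE BLIND SOURCE SEPARATION: A PARITY LAW

Claude

*Autonomous unpublished manuscript*

## Abstract

Amari, Chen and Cichocki stabilize the natural gradient rule by applying a linear operator to its update. The operator is chosen according to which pairs of sources violate their stability condition. We determine how much of this knowledge is needed. Stability here means linearized stability of the averaged learning equation, with a common odd increasing activation function.

On any compact set of source statistics with nonsingular Hessian, one constant operator gives every member a stable separating solution if and only if the *parity* of the number of violating pairs is constant. Thus two operators suffice, whatever the number $m$ of sources. For the cubic activation function, $2^{m-1}$ operators are needed if pairs are treated separately. For the same function, two general operators also suffice when the order of the outputs is prescribed, but more than $\sqrt m/2$ are then needed if compactness is dropped.

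Finally, we consider bounded time-varying operators that use no source information. For the cubic function and statistics in a bounded range, a decay rate of order $\omega(\delta)$ at distance $\delta$ from singularity, with $\omega$ nondecreasing, is attainable if and only if $\int_0^1\omega(\delta)\delta^{-2}d\delta<\infty$.

**Key words:** Blind source separation, Stability of learning, Natural gradient, Simultaneous stabilization, Lower bounds.

## 1 Introduction

An adaptive separation algorithm can fail because the desired solution repels it. Amari, Chen and Cichocki (1997) found exactly when this happens to the natural gradient rule: there is one inequality to check for each pair of sources. Cardoso and Laheld (1996) obtained related conditions, and Forré (2026) gives a recent account.

Amari et al. also observed that an invertible linear operator $K$ may be applied to the update without changing the estimating equation. They proposed two stabilizing choices. One interchanges two entries of the update for every violating pair, and so needs the list of these pairs. The other inverts the Hessian, and needs three statistics of every source.

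Other remedies change the activation function. Lee, Girolami and Sejnowski (1999) switch it with one bit for each source, and Liu, Chiu and Xu (2004) study when such bits suffice. Mathis and Douglas (2002) give a negative result for fixed activation functions and propose an adjustable one. These methods change the estimator as well as the dynamics. We keep the estimator fixed, and ask what must be known about the sources in order to choose $K$.

For compact sets of nonsingular statistics, Theorem 1 shows that the answer is one bit in total. Theorem 2 gives lower bounds for operators that do not couple different pairs, and for statistics that approach singularity. Theorems 3 and 4 determine the speed that is lost when the last bit is replaced by a predetermined schedule.

Several of our tools come from other fields.

- The necessity of a determinant sign is familiar in integral control (Morari, 1985). Conditions of this real-variable kind are generally not sufficient for simultaneous stabilization (Blondel et al., 1994). The point of Theorem 1 is that here the sign is sufficient.
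- Stabilization by separated time scales goes back to Fisher and Fuller (1958), and finite banks of gain matrices were studied by Mårtensson (1991).
- Our ordering of the sources is the standard ordering of a threshold graph (Chvátal and Hammer, 1977).
- Periodic gains are known to help in simultaneous stabilization (Khargonekar et al., 1985). Shugart and Altschuler (2025) use negative step sizes to obtain optimal rates for quadratic saddle problems with known spectral bounds. Our schedules do not know the spectral gap. The resulting integral test is analogous to the one for fast decreasing polynomials (Ivanov and Totik, 1990).

We write $\oplus$ for a block diagonal sum and $\|\cdot\|$ for the Euclidean operator norm. A matrix is *positive stable* if all its eigenvalues have positive real parts.

## 2 Problem Formulation

Let $\mathbf s$ consist of $m\ge2$ independent zero-mean sources. We observe $\mathbf x=\mathbf{As}$, with $\mathbf A$ nonsingular, and form $\mathbf y=\mathbf{Wx}$. The activation function $\varphi$ is odd, strictly increasing and continuously differentiable, and acts componentwise. We study the averaged learning equation

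$$\dot{\mathbf W}=\big\{K\circ E[\mathbf I-\varphi(\mathbf y)\mathbf y^T]\big\}\mathbf W, \tag{2.1}$$

where $K$ is a linear operator on $m\times m$ matrices.

The sources are scaled so that $E[\varphi(s_i)s_i]=1$. The separating solutions of the estimating equation are then $\mathbf{PA}^{-1}$, with $\mathbf P$ a signed permutation matrix. We assume that the statistics

$$\sigma_i^2=E[s_i^2],\qquad k_i=E[\varphi'(s_i)],\qquad h_i=1+E[s_i^2\varphi'(s_i)]$$

are finite and positive, and that (2.1) may be differentiated under the expectation. Let $\theta\in(0,\infty)^{3m}$ collect these statistics.

Put $\mathbf W=(\mathbf I+\mathbf X)\mathbf A^{-1}$. As in Amari et al. (1997), independence gives the variational equation

$$\dot{\mathbf X}=-KQ(\theta)\mathbf X, \tag{2.2}$$

where $(Q\mathbf X)_{ii}=h_ix_{ii}$ and $(Q\mathbf X)_{ij}=a_{ij}x_{ij}+x_{ji}$ for $i\ne j$, with $a_{ij}=k_i\sigma_j^2$. Thus

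$$Q=\operatorname{diag}(h_1,\dots,h_m)\oplus\bigoplus_{i<j}Q_{ij},\qquad Q_{ij}=\begin{bmatrix}a_{ij}&1\\1&a_{ji}\end{bmatrix}. \tag{2.3}$$

At the other separating solutions, the same formulas hold with the sources reordered.

Define

$$\kappa_i=\sigma_i^2k_i,\qquad d_{ij}=\det Q_{ij}=\kappa_i\kappa_j-1,\qquad \delta(\theta)=\min_{i<j}|d_{ij}|.$$

We call $\theta$ *regular* if $\delta(\theta)>0$. Otherwise $Q$ is singular, and no $K$ makes (2.2) asymptotically stable. A pair is *violating* if $d_{ij}<0$, and $\nu(\theta)$ denotes the number of violating pairs.

A constant operator $K$ *stabilizes $\theta$ in order* if $KQ(\theta)$ is positive stable. It *stabilizes $\theta$* if this holds after some reordering of the sources, that is, if some separating solution is stable. The algorithm need not know which ordering this is.

The cubic function $\varphi(y)=y^3$ will serve for the lower bounds. In this case $h_i=4$ and $a_{ij}=a_{ji}=v_iv_j$, where $v_i=\sqrt3\,\sigma_i^2$. In the fixed coordinates $x_{ii}$, $x_{ij}+x_{ji}$ and $x_{ij}-x_{ji}$, the operator $Q$ is diagonal, with entries

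$$4,\qquad v_iv_j+1,\qquad v_iv_j-1. \tag{2.4}$$

The normalized kurtosis of $s_i$ is $3/v_i^2$. Every $v_i\in(0,\sqrt3]$ occurs: take a symmetric source with values $0,\pm a$ which is nonzero with probability $v_i^2/3$.

## 3 Stabilizable families of matrices

In this section, all families depend continuously on a parameter in a compact set. A family $\{M\}$ is *stabilizable* if there is one $K$ for which every $KM$ is positive stable.

Two facts will be used freely. First, by compactness, the same $K$ works for all matrices sufficiently close to the family. Second, stabilizability is preserved by $M\mapsto UMV$ for fixed invertible $U,V$, since we may replace $K$ by $V^{-1}KU^{-1}$.

The first lemma is the usual separation of time scales.

**Lemma 1.** Let $M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}$. If the families $\{M_{11}\}$ and $\{S\}$ are stabilizable, where $S=M_{22}-M_{21}M_{11}^{-1}M_{12}$, then $\{M\}$ is stabilizable.

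**Proof.** Let $K_1,K_2$ stabilize the two families, and put $K=K_1\oplus\epsilon K_2$. Take any sequence $\epsilon\to0$ and any convergent sequence of members $M$.

The lower block row of $KM$ tends to zero. Hence $\dim M_{11}$ of its eigenvalues tend to those of $K_1M_{11}$. Also,

$$\epsilon(KM)^{-1}\longrightarrow\begin{bmatrix}0&*\\0&(K_2S)^{-1}\end{bmatrix}.$$

Hence the remaining eigenvalues, divided by $\epsilon$, tend to those of $K_2S$. So $KM$ is eventually positive stable. By compactness, one small $\epsilon$ works for the whole family. ∎

The next lemma is the main step. It shows that modes which are already stabilized can link further modes into a chain, so that only the product of their signs matters.

**Lemma 2.** Let $\Delta=\operatorname{diag}(q_1,\dots,q_n)$ and $R=R_1\oplus\dots\oplus R_p$, with $p\ge n-1$. Suppose that

1. the product $q_1\cdots q_n$ is nonzero and has constant sign;
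2. the upper left entry $c_l$ of each $R_l$ is positive;
3. $\{R\}$ is stabilizable.

Then $\{\Delta\oplus R\}$ is stabilizable.

**Proof.** Let $\mathbf u_l$ be the unit vector of the first coordinate of block $R_l$. Let $B$ have columns $\mathbf 0,\mathbf u_1,\dots,\mathbf u_{n-1}$, and let $C$ have rows $\mathbf u_1^T,\dots,\mathbf u_{n-1}^T,\mathbf 0^T$. It suffices to stabilize

$$M=\begin{bmatrix}I&C\\0&I\end{bmatrix}\begin{bmatrix}\Delta&0\\0&R\end{bmatrix}\begin{bmatrix}I&0\\B&I\end{bmatrix}. \tag{3.1}$$

The block $M_{11}=\Delta+CRB$ is bidiagonal, with diagonal $q_1,\dots,q_n$ and superdiagonal $c_1,\dots,c_{n-1}$. Move its first column to the end. The leading principal minors become

$$c_1,\quad c_1c_2,\quad\dots,\quad c_1\cdots c_{n-1},\quad(-1)^{n-1}q_1\cdots q_n.$$

Each has constant sign, so the successive scalar Schur complements have constant signs too. Repeated use of Lemma 1 shows that $\{M_{11}\}$ is stabilizable.

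The inverse of the Schur complement $S$ is the lower right block of $M^{-1}$. By (3.1),

$$S^{-1}=R^{-1}+B\Delta^{-1}C=R^{-1}+\sum_{l=2}^{n-1}q_l^{-1}\mathbf u_{l-1}\mathbf u_l^T.$$

Therefore $S$ is block upper triangular, with diagonal blocks $R_1,\dots,R_p$. Let $T$ multiply the $l$-th block of coordinates by $\eta^l$. Then $T^{-1}ST\to R$ uniformly as $\eta\to0$. It follows that $\{S\}$ is stabilizable, and Lemma 1 applies. ∎

**Lemma 3.** Partition the pairs $i<j$ into groups $G_1,\dots,G_J$ with

$$|G_l|\le1+m+|G_1|+\dots+|G_{l-1}|. \tag{3.2}$$

Let $\Theta$ be a compact set of regular statistics on which each product $\prod_{(i,j)\in G_l}d_{ij}$ has constant sign. Then one operator stabilizes every $\theta\in\Theta$ in order.

**Proof.** Start with $R=\operatorname{diag}(h_i)$, regarded as $m$ blocks. It is stabilized by the identity. Add the groups one at a time.

In $\big(\bigoplus_{G_l}Q_{ij}\big)\oplus R$, take the positive diagonal matrix $\operatorname{diag}(a_{ij})_{G_l}$ as $M_{11}$. Its Schur complement is $\operatorname{diag}(d_{ij}/a_{ij})_{G_l}\oplus R$. By (3.2), $R$ has at least $|G_l|-1$ blocks, each with a positive upper left entry. Lemmas 2 and 1 complete the induction step. ∎

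## 4 Stability under a constant operator

We can now state the parity law.

**Theorem 1.** Let $\Theta$ be a compact set of regular statistics.

(a) There is a constant operator that stabilizes every $\theta\in\Theta$ if and only if $\nu(\theta)$ has the same parity throughout $\Theta$. Consequently two operators, which depend on $\Theta$ and are selected by this parity, always suffice.

(b) There is a set of at most $m$ operators such that every $\theta\in\Theta$ is stabilized in order by one of them.

(c) For $\varphi(y)=y^3$, the operators in (a) can be chosen to make all the separating solutions stable at once.

**Proof.** (a) Positive stability implies $\det K\det Q>0$. By (2.3), the sign of $\det Q$ is $(-1)^{\nu(\theta)}$ at every separating solution. This proves necessity.

For sufficiency, we first show that the sources can be ordered so that

$$d_{1j},\dots,d_{j-1,j}\ \text{ have a common sign, for each } j. \tag{4.1}$$

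Take a source with the largest $\kappa$ and a different source with the smallest. If the product of these two values exceeds 1, the first source belongs to no violating pair. Otherwise the second forms a violating pair with every other source. Put the source so identified last, and repeat with those that remain. This gives (4.1).

Let $\Theta'$ consist of all reorderings of members of $\Theta$ that satisfy (4.1). It is compact, because the signs of the $d_{ij}$ are locally constant on regular statistics.

Form a group $\{(2l-1,j),(2l,j)\}$ whenever $2l<j$. By (4.1), its product is positive on $\Theta'$. The pairs left over are $(1,2),(3,4),\dots$. Put them in one further group, of size $\lfloor m/2\rfloor$. Its product must have the sign $(-1)^\nu$, which is constant by assumption. All the groups satisfy (3.2), so Lemma 3 applies to $\Theta'$.

(b) Use groups of sizes $m+1,\,2(m+1),\,4(m+1),\dots$, truncating the last. They satisfy (3.2). Their number $J$ obeys

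$$(2^{J-1}-1)(m+1)<m(m-1)/2.$$

Hence $2^J<m+2/(m+1)$, and so $2^J\le m$. Split $\Theta$ according to the signs of the $J$ products, and apply Lemma 3 to each part.

(c) Take one parity class of $\Theta$ together with all its reorderings. Apply Lemma 2 once to (2.4), with $\Delta=\operatorname{diag}(v_iv_j-1)_{i<j}$. The remaining $m(m+1)/2$ entries are positive, and serve as the blocks of $R$. ∎

## 5 Lower bounds on the number of operators

Call $K$ *pairwise* if it is block diagonal with the same blocks as (2.3). Both stabilizers of Amari et al. are pairwise.

**Theorem 2.** Let $\varphi(y)=y^3$.

(a) There is a finite set of regular statistics whose stabilization requires $2^{m-1}$ pairwise operators, even when reordering is allowed.

(b) If every regular $\theta$ is stabilized in order by some member of a set of constant operators, that set has more than $\sqrt m/2$ members.

The number in (a) is exact: by (4.1), $2^{m-1}$ interchange operators cover all regular statistics. Part (b) shows that compactness cannot be removed from Theorem 1(c), even if "two" is replaced by another constant.

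**Proof.** (a) If a pairwise $K$ stabilizes $\theta$ in order, then $d_{ij}$ has the sign of the determinant of the corresponding block of $K$. So all the statistics stabilized by $K$ have isomorphic graphs of violating pairs.

Take $v_j=\exp(\epsilon_jj/(2m))<\sqrt3$, with $\epsilon_1=1$ and $\epsilon_2,\dots,\epsilon_m=\pm1$. A pair $i<j$ is violating exactly when $\epsilon_j=-1$. The graph therefore has a vertex adjacent to all others if $\epsilon_m=-1$, and an isolated vertex if $\epsilon_m=1$. It cannot have both. Deleting any such vertex leaves, up to isomorphism, the graph of $\epsilon_2,\dots,\epsilon_{m-1}$. By induction, the $2^{m-1}$ graphs are mutually nonisomorphic.

(b) We may assume that the set is finite and that its members are invertible. We approach a point where many pairs are singular, and show that each operator covers only a small fraction of the directions of approach.

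*Step 1: coordinates.* Put $r=\lfloor m/2\rfloor$. Fix distinct values in $(1,\sqrt3)$ for the $v_i$ with odd $i$, and set

$$v_{2l}=(1+q_l)/v_{2l-1},\qquad l=1,\dots,r.$$

Denote the $N=m^2$ entries (2.4) by $f_1,\dots,f_N$. Among them are $q_1,\dots,q_r$. Each of the others is nonzero at $\mathbf q=0$ and depends on at most two of the $q_l$.

The $j$-th elementary symmetric function of the eigenvalues of $(KQ)^{-1}$ is

$$E_j=\sum_{|T|=j}\frac{\det\,(K^{-1})_{T,T}}{\prod_{i\in T}f_i}. \tag{5.1}$$

Near zero, this is a convergent Laurent series in $\mathbf q$ with all exponents at least $-1$. Write $N=2n_*+e$ with $e\in\{0,1\}$, and put $H_n=E_{2n+e}$ for $0\le n\le n_*$. When $H_n\not\equiv0$, let $-p_n$ be the least total degree of its monomials.

Choose rationally independent weights $w_1,\dots,w_r$ close to 1. Only finitely many series are involved, so we can arrange the following for all of them: the monomial $\mathbf q^{\alpha_n}$ of least weight in $H_n$ is unique, has total degree $-p_n$, and satisfies $|\mathbf w\cdot\alpha_n+p_n|<1/4$.

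Say that $K$ *serves* $\boldsymbol\epsilon\in\{\pm1\}^r$ if $KQ$ is positive stable at $q_l=\epsilon_l\tau^{w_l}$ along some sequence $\tau\downarrow0$. Every sign vector is served by some operator.

*Step 2: orders of the poles.* Suppose that $K$ serves $\boldsymbol\epsilon$. Along the sequence, $\sum_jE_jz^{N-j}$ has all its zeros in the open left half-plane. Its coefficients are therefore positive. By the Hermite–Biehler theorem (Gantmacher, 1959), its even part has only real zeros as a polynomial in $z^2$. Newton's inequalities then give

$$H_n^2\ge H_{n-1}H_{n+1}.$$

Compare powers of $\tau$. Since the $p_n$ are integers, we obtain $2p_n\ge p_{n-1}+p_{n+1}$.

We have $p_{n_*}=r$, because $H_{n_*}=1/\det(KQ)$. We also have $p_0\ge0$. For even $N$ this holds because $H_0=1$. For odd $N$, the bounded matrix $KQ$ has a positive real eigenvalue, so $H_0=\operatorname{tr}(KQ)^{-1}$ stays bounded away from zero.

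A concave integer sequence increases by at least 1 at each step until it becomes nonincreasing. Hence

$$p_n\ge n\qquad(1\le n\le r).$$

*Step 3: parity checks.* For these $n$, at least $n$ entries of $\alpha_n$ equal $-1$. The monomial $\mathbf q^{\alpha_n}$ thus occurs in a term of (5.1) with $2n+e$ factors, at least $n$ of which are single variables $q_l$. Such a term involves at most $n+2(n+e)\le3n+2$ variables. Therefore the set $S_n$ of positions at which $\alpha_n$ is odd satisfies

$$n\le|S_n|\le3n+2.$$

Since $H_n>0$, the product $\prod_{l\in S_n}\epsilon_l$ equals the sign of the coefficient of $\mathbf q^{\alpha_n}$. It is thus the same for all sign vectors served by $K$.

Let $n_1=1$ and $n_{i+1}=4n_i+2$, so that $n_{i+1}>\sum_{h\le i}(3n_h+2)$. Let $k$ be the largest index with $n_k\le r$. Each of $S_{n_1},\dots,S_{n_k}$ contains an element outside the earlier ones. The $k$ parity constraints are therefore independent, and $K$ serves at most a fraction $2^{-k}$ of the sign vectors.

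Finally, $n_{k+1}=(5\cdot4^k-2)/3\ge r+1$ gives $4^k>m/4$. So at least $2^k>\sqrt m/2$ operators are needed. ∎

## 6 Illustrative examples

Both examples use the cubic activation function.

**Example 1.** For three sources, the two operators of Theorem 1(a) can be written down. Let

$$K_0=\begin{bmatrix}0&1&0\\-2&0&1\\-1&0&1\end{bmatrix}.$$

Then

$$\det\big(zI+K_0\operatorname{diag}(q_1,q_2,4)\big)=z^3+4z^2+2q_1q_2z+4q_1q_2.$$

By the Routh–Hurwitz test, positive stability holds exactly when $q_1q_2>0$.

Apply $K_0$ to the coordinates $(x_{13}-x_{31},\,x_{23}-x_{32},\,x_{33})$. Multiply $x_{12}-x_{21}$ by $(-1)^\nu$, and leave the other coordinates of (2.4) unchanged. Any separating solution ordered as in (4.1) is then stable. In this small case compactness is not needed.

**Example 2.** Fix a small $\eta>0$. Suppose that the normalized kurtoses either all lie in $[1,3-\eta]$ or all lie in $[3+\eta,1/\eta]$. In the sub-Gaussian case $\nu=0$, and in the super-Gaussian case $\nu=m(m-1)/2$. By Theorem 1, one constant operator makes all separating solutions stable in both cases if and only if $m\equiv0$ or $1\pmod4$.

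## 7 Learning without side information

A *schedule* is a measurable function $K(t)$, fixed in advance, with $\|K(t)\|\le1$. Let $\Phi(T)$ be the transition matrix of (2.2) from time 0 to time $T$. The decay rate is

$$\lambda=-\limsup_{T\to\infty}\frac1T\log\|\Phi(T)\|.$$

For comparison, the interchange rule of Amari et al. has a rate at least proportional to $\delta$ when the statistics are bounded. Indeed, an unchanged block has eigenvalues at least $d_{ij}/(a_{ij}+a_{ji})$, and an interchanged block has eigenvalues $1\pm\sqrt{\kappa_i\kappa_j}$. The next theorem shows that a schedule cannot match this rate across a stability boundary.

**Theorem 3.** Let $Q=Q_0+\tau Q_1$, with $Q_0$ singular, and put $\Gamma=\|Q_0\|+\|Q_1\|$. If a schedule has $\lambda(\tau)\ge0$ for almost every $\tau\in[-1,1]$, then

$$\int_{-1}^1\frac{\lambda(\tau)}{\tau^2}\,d\tau\le6\Gamma. \tag{7.1}$$

**Proof.** Replace $\tau$ by a complex variable $z$. The matrix $\Phi(T,z)$ is invertible and entire in $z$, so

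$$u_T(z)=T^{-1}\log\|\Phi(T,z)\|$$

is continuous and subharmonic. On the closed unit disc, $|u_T|\le\Gamma$ and $u_T(\bar z)=u_T(z)$. A null vector of $Q_0$ is stationary when $z=0$, so $u_T(0)\ge0$.

For $z$ in the upper half-disc, harmonic measure has the density

$$P(z,\tau)=\frac{\operatorname{Im}z}{\pi}\left(\frac1{|z-\tau|^2}-\frac1{|1-\tau z|^2}\right)$$

on the diameter. The mass of the arc is

$$\frac2\pi\arctan\frac{2\operatorname{Im}z}{1-|z|^2}\le\frac{4\operatorname{Im}z}{\pi(1-|z|^2)}.$$

Put $P_r(\tau)=\int_0^\pi P(re^{i\psi},\tau)\,d\psi$ for $0<r<1$. The submean inequality and harmonic majorization give

$$0\le\int_0^\pi u_T(re^{i\psi})\,d\psi\le\int_{-1}^1u_TP_r\,d\tau+\frac{8\Gamma r}{\pi(1-r^2)}.$$

Let $T\to\infty$ through the integers, which does not change the upper limit defining $\lambda$. Fatou's lemma yields

$$\int_{-1}^1\lambda P_r\,d\tau\le\frac{8\Gamma r}{\pi(1-r^2)}.$$

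For $\tau\ne0$, we have $P_r(\tau)/r\to(2/\pi)(\tau^{-2}-1)$ as $r\to0$. Since $\lambda\ge0$, Fatou's lemma now gives $\int\lambda(\tau)(\tau^{-2}-1)\,d\tau\le4\Gamma$. Adding $\int\lambda\,d\tau\le2\Gamma$ proves (7.1). ∎

This bound is sharp. Fix $L>1$, and let $\Theta_L$ be the set of regular source statistics with $1/L\le\kappa_i\kappa_j\le L$ for all pairs. No positive lower bound on $\delta$ is imposed. Call a nondecreasing function $\omega:(0,L]\to(0,\infty)$ *attainable* if there are a schedule and a constant $c>0$ such that

$$\lambda(\theta)\ge c\,\omega(\delta(\theta))\qquad\text{for all }\theta\in\Theta_L.$$

**Theorem 4.** The function $\omega$ is attainable if

$$\int_0^1\frac{\omega(\delta)}{\delta^2}\,d\delta<\infty. \tag{7.2}$$

For $\varphi(y)=y^3$, this condition is also necessary.

**Proof.** For necessity, take $v_2=1$, $v_j=1+\eta$ for $j\ge3$, and $v_1=1+\eta'\tau$. Choose $\eta>0$ small, and then $\eta'>0$ much smaller. For $0<|\tau|\le1$, these statistics lie in $\Theta_L$ and have $\delta\ge\eta'|\tau|$. By (2.4), $Q$ is affine in $\tau$ and singular at 0. Theorem 3 gives (7.2).

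We prove sufficiency in four steps.

*Step 1: elementary phases.* For a matrix $\mathbf F$ and $i<j$, put

$$(K\circ\mathbf F)_{ij}=\mu_1f_{ji},\qquad(K\circ\mathbf F)_{ji}=\mu_2f_{ij},\qquad(K\circ\mathbf F)_{ii}=f_{ii},$$

where $(\mu_1,\mu_2)$ is $(\pm1,0)$ or $(0,\pm1)$. The diagonal modes decay at rates $h_i\ge1$.

For one pair, write $\xi=x_{ij}$, $\zeta=-a_{ji}x_{ji}$ and $\rho=\kappa_i\kappa_j$. Then

$$\dot\xi=-\mu_1(\xi-\zeta),\qquad\dot\zeta=-\mu_2(\zeta-\rho\xi).$$

For any $\alpha,\beta>0$, phases of lengths $|\log\alpha|$ and $|\log\beta|$ therefore realize

$$U(\alpha)=\begin{bmatrix}\alpha&1-\alpha\\0&1\end{bmatrix},\qquad V(\beta)=\begin{bmatrix}1&0\\(1-\beta)\rho&\beta\end{bmatrix}.$$

*Step 2: a cycle with a double zero.* Consider

$$M=V(\beta_3)U(\alpha_3)V(\beta_2)U(\alpha_2)V(\beta_1)U(\alpha_1),\qquad\alpha_1\alpha_2\alpha_3=1.$$

Put $D=\det M=\beta_1\beta_2\beta_3$ and $g(\rho)=\det(I-M)=1+D-\operatorname{tr}M$. The polynomial $g$ has degree at most three, and its cubic coefficient is $-\prod_i(1-\alpha_i)(1-\beta_i)$. It vanishes at $\rho=0$, where $M$ is triangular with a diagonal entry 1. It also vanishes at $\rho=1$, where $M$ fixes $(1,1)^T$. We make the latter zero double.

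Take $w_0>0$, and obtain $w_1,\dots,w_6$ by multiplying successively by $\alpha_1,\beta_1,\dots,\alpha_3,\beta_3$. After $j$ phases, use the coordinates $\xi$ and $p=(\xi-\zeta)/w_j$. If phase $j$ is a $U$, it adds $(w_j-w_{j-1})p$ to $\xi$ and fixes $p$. If it is a $V$, it adds $(w_{j-1}^{-1}-w_j^{-1})(\rho-1)\xi$ to $p$ and fixes $\xi$.

When $D=1$, we have $w_6=w_0$. Expanding the trace to first order in $\rho-1$ then gives

$$g'(1)=-YZ,\qquad Y=\sum_{j=0}^5(-1)^{j+1}w_j,\qquad Z=\sum_{j=0}^5(-1)^{j+1}w_j^{-1}. \tag{7.3}$$

For small $\epsilon>0$, set $a=1-\epsilon$ and $b=1+\epsilon$, and choose

$$(w_0,\dots,w_6)=(a,\,b,\,b^2,\,b,\,a,\,a^2,\,a).$$

Then $\alpha_1\alpha_2\alpha_3=D=1$, $Y=0$ and $Z=4\epsilon^3/(ab)^2\ne0$. The cubic coefficient of $g$ is $4\epsilon^6/(ab)^2>0$.

Now hold the $\alpha_i$ and $\beta_1$ fixed, and vary $\beta_2$ and $D$, with $\beta_3=D/(\beta_1\beta_2)$. At the chosen point, (7.3) gives

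$$\frac{\partial g'(1)}{\partial\beta_2}=-\frac{Z(w_5-w_4)}{\beta_2}\ne0.$$

By the implicit function theorem, for each small $\gamma>0$ there is a cycle $M_\gamma$ with

$$D=1-\gamma,\qquad g(\rho)=c_\gamma\,\rho(\rho-1)^2,$$

where $c_\gamma\to4\epsilon^6/(ab)^2$ as $\gamma\to0$. Fix $\epsilon$, and then $\gamma_0\le1/4$, so that for $\gamma\le\gamma_0$ we have $g\le1$ on $(0,L]$ and $c_\gamma$ is bounded away from zero. We may also assume that the durations and norms of these cycles are uniformly bounded.

*Step 3: contraction.* Let $\rho\in[1/L,L]$ with $\rho\ne1$. The eigenvalues of $M_\gamma$ solve $z^2-(1+D-g)z+D=0$. If they are nonreal, their modulus is $\sqrt D\le1-\gamma/2$.

If they are real, say $z_1\ge z_2$, they are positive. Since $(1-z_1)(1-z_2)=g>0$ and $z_1z_2=D<1$, both are less than 1. Hence $z_2>D$, and so $1-z_1\ge g/\gamma$.

The spectral radius thus lies between $\sqrt D$ and $1-\min(\gamma/2,\,g/\gamma)$. Unitary triangularization gives

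$$\|M_\gamma^j\|\le C(j+1)\exp\!\big[-c\,j\min\{\gamma,(\rho-1)^2/\gamma\}\big], \tag{7.4}$$

where $c,C>0$ depend only on $L$.

*Step 4: sharing time among scales.* Put $\gamma_k=2^{-k}$ for $k\ge k_0$, where $2^{-k_0}\le\gamma_0$. Let $b_k=2^k\omega(2^{1-k})$. Monotonicity and (7.2) give $\sum_kb_k<\infty$.

In round $n$, for each $k_0\le k\le k_0+\sqrt n$, run $M_{\gamma_k}$ consecutively $\lfloor nb_k\rfloor$ times. The round lasts $O(n)$ units of time.

Given $\theta$, take the least $k\ge k_0$ with $\gamma_k<\delta(\theta)$. For this $k$, the minimum in (7.4) equals $\gamma_k$ for every pair. Moreover,

$$b_k\gamma_k=\omega(2^{1-k})\ge\frac{\omega(2^{1-k_0})}{\omega(L)}\,\omega(\delta).$$

By (7.4), round $n$ acts on each pair $(\xi,\zeta)$ with norm at most

$$\exp[-c\,nb_k\gamma_k+O(\sqrt n\log n)].$$

The first $n$ rounds last $O(n^2)$ units of time, with a constant independent of $\theta$. Together they have norm at most $\exp[-c\,b_k\gamma_kn^2/2+o(n^2)]$. An unfinished round contributes at most $e^{O(n)}$. Hence $\lambda(\theta)\ge c'\omega(\delta(\theta))$, with $c'>0$ independent of $\theta$. ∎

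For the cubic function, the rate $\delta/\log^2(eL/\delta)$ is therefore attainable. The rates $\delta/\log(eL/\delta)$ and $\delta$ are not.

If speed is not the aim, a short cycle is enough. Repeating

$$V(1/2)\,U(13/10)\,V(1/2)\,U(3/4)$$

gives $D=39/160$ and $g(\rho)=3(\rho-1)^2/160$. For the cubic function $\rho\le9$ always holds. Hence $0<g<2(1+D)$ whenever $\rho\ne1$, and both eigenvalues lie inside the unit circle. This one cycle makes every separating solution stable for all regular sources.

## 8 Conclusions

On compact sets of regular statistics, the list of violating pairs can be replaced by the parity of its length, and no constant operator can serve both parities. For the cubic activation function, this saving requires coupling between different pairs. A predetermined schedule removes the last bit, and for the cubic function the integral test (7.2) gives exactly the rates that remain possible.

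All the results concern the linearized averaged equation. The operators constructed for Theorem 1 use widely separated time scales, and we make no claim about their speed or their basins of attraction. We have not determined whether the bound $m$ in Theorem 1(b), or the order $\sqrt m$ in Theorem 2(b), is best possible.
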